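# Max Cut for random graphs with an atypically large cut

Claude

*Autonomous unpublished manuscript*

**Abstract.** Choose a graph uniformly among those with $n$ vertices, $m=p\binom n2$ edges and maximum cut of size $b$, where $np(1-p)\to\infty$. Suppose that the surplus $b-m/2$ exceeds its typical value by a fixed factor, which may be arbitrarily close to 1. For every fixed $\varepsilon>0$, we give a polynomial time algorithm that, with exponentially small failure probability, finds a cut with at least $1-\varepsilon$ times the optimal surplus. It also finds a vector correlated with every maximum cut. We prove corresponding results for the Sherrington–Kirkpatrick model conditioned on an upper large deviation of its ground state energy.

## 1 Introduction

Let $\mathcal G(n,m,b)$ be the uniform distribution on graphs with $n$ vertices, $m$ edges and maximum cut of size exactly $b$. Throughout, we write

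$$p=m\Big/\binom n2,\qquad d=np(1-p),\qquad \kappa=n\sqrt d/2,$$

and assume that, for a constant $a$,

$$d\to\infty,\qquad b=m/2+(a+o(1))\kappa. \tag{1}$$

A typical graph with $m$ edges has $a=P_*\approx0.763$, the ground state energy of the Sherrington–Kirkpatrick (SK) model (see Dembo, Montanari and Sen [11]). Graphs with $a>P_*$ are exponentially rare.

Bollobás and Scott [4] asked whether a partition can be hidden in a random graph so as to be both verifiable and secure. Its cut should be too large to have arisen by chance, yet difficult to find. They posed the question for a planted partition with independent edges. For two equal classes such a partition hides poorly: at constant average degree it can be efficiently detected once its cut has $a>1/2$ (Massoulié [15]; Mossel, Neeman and Sly [21]). The other model described in [4] is $\mathcal G(n,m,b)$. This is a more promising hiding place, since it imposes nothing on the graph beyond the size of its maximum cut.

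The classical algorithms for uniform models concern Min Bisection. Dyer and Frieze [12] found an optimal bisection in dense graphs when its size differs from $m/2$ by $\Omega(m)$. Boppana [6] needed only a difference of order $\sqrt{mn\log n}$, which corresponds to $a$ of order $\sqrt{\log n}$. For constant $a$, the semidefinite relaxation of Max Cut distinguishes $\mathcal G(n,m,b)$ from a typical graph when $a>1$, because its typical value is $m/2+(1+o(1))\kappa$ (Montanari and Sen [19]).

In the range $P_*<a<1$ there is reason to expect difficulty. Bandeira, Kunisky and Wein [2], for Gaussian matrices, and Bandeira, Banks, Kunisky, Moore and Wein [1], for random regular graphs, gave evidence that solutions this good can be planted without any efficient test noticing. Nor does the usual first moment comparison with the planted model apply. For $P_*<a<\sqrt{\log2}$, the expected number of cuts of size $b$ is exponentially large, although such a cut is exponentially unlikely to exist.

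Our main result, Theorem 3, shows that the uniform model hides its cut for no fixed $a>P_*$. Under (1), for any fixed $\varepsilon>0$, a polynomial time algorithm finds a cut of size at least $b-\varepsilon\kappa$, and a vector correlated with every maximum cut, with failure probability $e^{-cn}$. Consequently, any distribution on these graphs that does conceal near-optimal cuts must concentrate on an exponentially small proportion of them. We do not find an exactly optimal cut, and we do not treat bounded degree or more than two classes.

The underlying phenomenon is described by Theorem 2. If the SK ground state energy is conditioned to exceed its typical value by any fixed amount, then exactly one eigenvalue separates from the top of the spectrum. Its eigenvector leads to a near ground state.

Two lines of work are closest to ours. Chen, Guionnet, Ko, Lacroix-A-Chez-Toine and Mourrat [10], following Talagrand [24], found the probability of this upper deviation; see also Pei [22] on TAP states at upper deviations of the free energy. Our concern is with the spectrum and the algorithms under the conditioned law. For the unconditioned model, Montanari [18] and El Alaoui, Montanari and Sellke [13] found near ground states under a hypothesis since proved by Lopatto [14] and Chen [9]. We use their incremental algorithm, and the crossing argument of [14, 9] is essential to us. Our two-phase design follows Sellke's algorithm for models with an external field [23]. The spectral start follows Montanari and Venkataramanan [20] and Mondelli and Venkataramanan [17].

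The usual analysis of these algorithms relies on independence that the conditioning destroys. We construct a different random matrix for which the analysis can be carried out, and whose relative entropy asymptotically equals the cost of the conditioning. A convexity argument carries the conclusion to the conditioned law, and a comparison of exponentially small probabilities carries it to graphs.

The algorithms and theorems are stated in section 2, and section 3 contains the lemmas. Sections 4 and 5 treat Gaussian matrices and graphs respectively.

## 2 The algorithms

For $x,y\in\mathbb R^n$, put $\langle x,y\rangle=n^{-1}\sum_i x_iy_i$ and $|x|=\langle x,x\rangle^{1/2}$. Scalar functions act on vectors coordinatewise. For a symmetric matrix $W$, with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$, let

$$H_W(v)=\tfrac12\langle v,Wv\rangle,\qquad M(W)=\max_{\sigma\in\{\pm1\}^n}H_W(\sigma),\qquad \|W\|_\square=\max_{x,y\in[-1,1]^n}\langle x,Wy\rangle .$$

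We write $\|W\|$ and $\|W\|_F$ for the operator and Frobenius norms. A *GOE matrix* has density proportional to $\exp(-n\|W\|_F^2/4)$, and $P_*=\lim\mathbb EM(W)$ for such matrices.

The plan is to start from the top eigenvector and amplify it by an iteration that converges to a point inside the cube $[-1,1]^n$. We then move towards a corner in small orthogonal steps. Both phases are governed by a diffusion, which we describe first.

For $s>0$, let $\mathcal U_s$ be the set of nondecreasing right-continuous functions $\gamma:[0,1)\to[s,\infty)$. Let $\Psi=\Psi_\gamma$ solve

$$\Psi_t+\tfrac12\Psi_{xx}+\tfrac12\gamma(t)(\Psi_x^2-1)=0,\qquad \Psi(1,x)=|x|, \tag{2}$$

and define the Parisi functional

$$\mathcal P(\gamma)=\Psi(0,0)+\tfrac12\int_0^1(1-t)\gamma(t)\,dt .$$

Write $u=\Psi_x$ and $C=\Psi_{xx}$. With $B$ a Brownian motion, let $X_0=0$ and $dX_t=\gamma(t)u(t,X_t)\,dt+dB_t$. Set

$$U_t=u(t,X_t),\qquad \Gamma(t)=\mathbb EU_t^2,\qquad \bar C(t)=\mathbb EC(t,X_t).$$

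Finally, let

$$\Lambda(s)=s\inf_{\mathcal U_s}\mathcal P,\qquad I(a)=\sup_{s>0}\,(sa-\Lambda(s)).$$

**Proposition 1.** *For every $a>P_*$ there are $s>0$, a minimizer $\gamma$ of $\mathcal P$ on $\mathcal U_s$, and $q\in(0,1)$ with the following properties.*

1. *$\gamma=s$ on $[0,q)$, $\Gamma(t)>t$ on $(0,q)$, and $\Gamma(t)=t$ on $[q,1)$.*
2. *$\chi:=C(0,0)>1$, and $\rho:=(\chi-\chi^{-1})/s$ lies in $(0,q]$.*
3. *We have*

$$a=q\chi-\frac{sq^2}2+\int_q^1\bar C(t)\,dt,\qquad I(a)=sa-\Lambda(s)=\frac{s^2}2\int_0^q(\Gamma(t)-t)\,dt>0. \tag{3}$$

Fix these objects, and put $I=I(a)$ and $\theta=\chi+\chi^{-1}>2$.

The first algorithm has parameters $J,R\in\mathbb N$ and $T\in(q,1)$. Let $t_0=\rho$ and $t_{j+1}=\Gamma(t_j)$, so that $t_j\to q$. Let $\delta=(T-q)/R$ and $r_i=q+i\delta$. Choose smooth odd functions $\zeta,\psi$, with bounded derivatives and finite limits at infinity, such that, for a standard normal $g$,

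$$\mathbb E\zeta(X_q)^2=1,\qquad \mathbb E\zeta(X_q)U_q=0,\qquad \mathbb E\psi(g)^2=1,\qquad \mathbb E(\psi(g)-g)^2\le\delta .$$

**Algorithm A (Climb$(J,R,T)$).**

*Input: A symmetric matrix $W$ and a vector $w$ with $|w|=1$.*
*Output: A vector in $[-1,1]^n$.*

**Step 1.** Put $x^0=\chi\sqrt\rho\,w$ and $v^{-1}=\sqrt\rho\,w$. For $0\le j<J$, let

$$v^j=u(t_j,x^j),\qquad x^{j+1}=Wv^j-\bar C(t_j)v^{j-1}.$$

**Step 2.** Put $y^0=x^J$, $z^{-1}=v^{J-1}$ and $z^0=\zeta(y^0)$. For $0\le i<R$, let

$$g^i=Wz^i-\beta_iz^{i-1},\qquad z^{i+1}=c_iC(r_i,y^i)\psi(g^i),\qquad y^{i+1}=y^i+\delta\gamma(r_i)u(r_i,y^i)+\sqrt\delta\,g^i .$$

**Step 3.** Output $z^{-1}+\sqrt\delta\sum_{i=1}^Rz^i$, with each coordinate truncated to $[-1,1]$.

The constants in Step 2 come from its scalar version, in which $y^0=X_q$ and the $g^i$ are independent standard normals, independent of $X_q$. In that version,

$$c_i=(\mathbb EC(r_i,y^i)^2)^{-1/2},\qquad \beta_0=\mathbb E\zeta'(X_q),\qquad \beta_{i+1}=c_i\,\mathbb EC(r_i,y^i)\,\mathbb E\psi'(g).$$

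**Theorem 2.** *Let $a>P_*$ and $\varepsilon>0$. There are $J,R,T$ and $c>0$ such that the following holds for large $n$. Let $W$ be a GOE matrix conditioned on $M(W)\ge a$, and let $w_1$ be its top eigenvector, with $|w_1|=1$. With probability at least $1-e^{-cn}$:*

1. *$|\lambda_1-\theta|\le\varepsilon$, $\lambda_2\le2+\varepsilon$ and $M(W)\le a+\varepsilon$;*
2. *$\langle w_1,\sigma\rangle^2\ge\rho-\varepsilon$ for every maximizer $\sigma\in\{\pm1\}^n$ of $H_W$;*
3. *on input $(W,w_1)$, Algorithm A returns $v$ with $H_W(v)\ge a-\varepsilon$.*

For a graph $G$ with adjacency matrix $A$, let $W_G$ have zero diagonal and off-diagonal entries $(p-A_{ij})/\sqrt d$. The multilinear extension of the cut size is

$$\operatorname{cut}(v)=\frac{e(G)}2-\frac{v^TAv}4=\frac{e(G)}2+\kappa H_{W_G}(v)-\frac p4\Big(\big(\textstyle\sum_i v_i\big)^2-\sum_i v_i^2\Big). \tag{4}$$

In a sparse graph the top eigenvector may be concentrated on a few vertices. We therefore use a semidefinite program, rounded as in Charikar and Wirth [7].

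**Algorithm B (Cut$(J,R,T,\xi,K')$).**

*Input: A graph $G$.*
*Output: A vector $w$ and a bipartition of $V(G)$.*

**Step 1.** Put $\widetilde W=W_G-(\theta-\xi)\mathrm{Id}$. Maximize $n^{-1}\operatorname{tr}(\widetilde W\Sigma)$, to within $1/n$, over positive semidefinite $\Sigma$ with all $\Sigma_{ii}\le1$.

**Step 2.** Draw $n$ independent vectors from $N(0,\Sigma)$ and truncate their coordinates to $[-K',K']$. Let $v$ be the one maximizing $\langle v,\widetilde Wv\rangle$. Put $w=v/|v|$, reporting failure if $v=0$.

**Step 3.** Run Algorithm A on $(W_G,w)$, obtaining $v^*$. Put $\mu=\langle v^*,\mathbf 1\rangle$ and $v'=(v^*-\mu\mathbf 1)/(1+|\mu|)$.

**Step 4.** Round the coordinates of $v'$ to $\pm1$ in turn, never decreasing $\operatorname{cut}(v')$. Output $w$ and the resulting bipartition.

**Theorem 3.** *Let $a>P_*$ and $\varepsilon>0$. There are parameters for Algorithm B and $c>0$, depending only on $a$ and $\varepsilon$, such that the following holds whenever (1) holds and $n$ is large. For $G\in\mathcal G(n,m,b)$, with probability at least $1-e^{-cn}$, Algorithm B finds in polynomial time*

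1. *a cut of size at least $b-\varepsilon\kappa$, and*
2. *a vector $w$ with $|w|=1$ and $\langle w,\sigma\rangle^2\ge\rho-\varepsilon$ for every maximum cut $\sigma\in\{\pm1\}^n$.*

*Moreover, the proportion of graphs with $n$ vertices and $m$ edges whose maximum cut has size $b$ is $e^{-(I(a)+o(1))n}$.*

The algorithms use finitely many constants and Lipschitz functions that do not depend on $n$. The proofs tolerate small uniform errors in each step, so rational piecewise linear approximations suffice.

## 3 Lemmas

We first recall some facts about (2). It is the usual Parisi equation, with $\frac12\int_t^1\gamma$ subtracted from the solution. For step functions $\gamma$, the solution is even, convex and 1-Lipschitz in $x$. Comparison with $\pm x$ and with the heat equation gives

$$|x|\le\Psi(t,x)\le|x|+\sqrt{1-t}. \tag{5}$$

Hence, for every $T<1$,

$$|\Psi_\gamma-\Psi_{\gamma'}|\le\sqrt{1-T}+\tfrac12\int_0^T|\gamma-\gamma'|.$$

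This defines $\Psi_\gamma$ on all of $\mathcal U_s$, continuously under almost everywhere convergence.

On $[0,T]\times\mathbb R$, all $x$-derivatives of positive order are bounded and continuous. They converge locally uniformly, with uniform bounds, under these approximations and under uniform approximation of the terminal condition by convex 1-Lipschitz functions. (Apply [9, Lemma 3.3] with a terminal time in $(T,1)$; see also [13, Section 6].) Itô's formula gives

$$dU_t=C\,dB_t,\qquad \Gamma'=\mathbb EC^2,\qquad \bar C'=-\gamma\Gamma',\qquad \Gamma''=\mathbb E(C_x^2-2\gamma C^3), \tag{6}$$

where functions are evaluated at $(t,X_t)$ and the last two identities hold in integrated form.

Let $\mathcal P_\beta$ be defined like $\mathcal P$, but with terminal condition $\beta^{-1}\log\cosh\beta x$. The fractional moment formula ([24]; [10, Theorem 2.1]) states that, for a GOE matrix and $0<s<\beta$,

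$$\lim_{n\to\infty}\frac1{sn}\log\mathbb E\Big(2^{-n}\sum_\sigma e^{\beta nH_W(\sigma)}\Big)^{s/\beta}=\inf\{\mathcal P_\beta(\gamma):\gamma\in\mathcal U_s,\ \gamma\le\beta\}.$$

Since $|\mathcal P_\beta-\mathcal P|\le\beta^{-1}\log2$ and $\mathcal P(\min(\gamma,\beta))\to\mathcal P(\gamma)$, letting $\beta\to\infty$ gives

$$n^{-1}\log\mathbb Ee^{snM(W)}\to\Lambda(s). \tag{7}$$

The next lemma is the crossing property of Lopatto [14] and Chen [9]. We need it for functions $\gamma$ other than the usual Parisi minimizer, so we derive it from Lopatto's inequalities, following their argument.

**Lemma 4.** *Suppose that $\gamma\in\mathcal U_s$ equals a constant $\mu$ on an open interval. On that interval, $\Gamma''(t)=0$ implies $\Gamma'''(t)>0$. Thus $\Gamma'$ strictly decreases and then strictly increases there, with either part possibly empty.*

*Proof.* First let $\gamma\le\beta$ be a step function, and take terminal condition $\beta^{-1}\log\cosh\beta x$. Write the density of $X_t$ as $e^{\mu\Psi-V}$, and put

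$$z=-C_x/2C,\qquad j=z_x-\mu C,\qquad y=zj-j_x .$$

After rescaling, [14, Propositions 3.1 and 4.1] state that $z,j,y$ are bounded and that, for $x\ge0$,

$$z\ge\mu u,\qquad j\ge0,\qquad y\ge0,\qquad V_{xx}\ge1/t,\qquad V_{xxx}\le0 .$$

The density has Gaussian tails, which justifies the integrations below. Define

$$K=z-\mu u+V_x,\quad \varphi=2z^2-\mu C,\quad \omega=C^2e^{\mu\Psi-V},\quad S=2j+\tfrac12(K^2-z^2-\mu C-V_{xx}).$$

For $x\ge0$ we have $K_x=j+V_{xx}\ge1$ and $K\ge x$, and therefore

$$S_x=-2y+zj+KK_x-\tfrac12V_{xxx}\ge x-2y. \tag{8}$$

Let $\mathcal D=\partial_t+(\mu u-z)\partial_x$. Equation (2) gives $\mathcal DC=Cj$ and $\mathcal Dz=zj-j_x/2$, so $\mathcal D\varphi=j\varphi+2zy$. The forward equation for $X$ gives $\omega_t+((\mu u-z)\omega)_x=(S-j)\omega$. Hence

$$\Gamma'=\int\omega,\qquad \Gamma''=2\int\varphi\omega=\int(S-j)\omega,\qquad \Gamma'''=2\int(2zy+\varphi S)\omega. \tag{9}$$

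Put $\bar\varphi=\Gamma''/2\Gamma'$ and $F(x)=\int_x^\infty(\varphi-\bar\varphi)\omega$. As $\varphi$ is even and increases on $[0,\infty)$, we have $F(0)=0$ and $F\ge0$ there. Also

$$(z\omega-F)_x=(j-z^2-zK-\bar\varphi)\,\omega .$$

The bracket is nonincreasing on $[0,\infty)$, since $j_x\le zj\le zz_x$. As $z\omega-F$ vanishes at $0$ and at infinity, it follows that $F\le z\omega$. By (8),

$$\int_0^\infty(\varphi-\bar\varphi)S\omega=\int_0^\infty FS_x\ge\frac12\int_0^\infty(\varphi-\bar\varphi)x^2\omega-\int_0^\infty2zy\,\omega .$$

Let $\operatorname{Cov}$ denote covariance under the density $\omega/\Gamma'$. Substituting in (9), and using $\operatorname{Cov}(z^2,x^2)\ge0$, we obtain

$$\Gamma'''\ge\frac{\Gamma''}{\Gamma'}\big(\Gamma''+\mathbb E[C^2j]\big)-\mu\Gamma'\operatorname{Cov}(C,x^2). \tag{10}$$

Now approximate the given $\gamma$ by step functions equal to $\mu$ on the interval, and let $\beta\to\infty$. We have $C^2j=\frac12(C_x^2-CC_{xx})-\mu C^3$, and by Itô's formula each derivative of $\Gamma$ is the expectation of a fixed polynomial in $x$-derivatives of $\Psi$. So (10) passes to the limit.

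In the limit, $C$ is even, continuous and nonincreasing in $|x|$, with integral 2, and $X_t$ has a positive density. Thus $\Gamma'>0$ and $\operatorname{Cov}(C,x^2)<0$, which proves the lemma. □

*Proof of Proposition 1.* Fix $s>0$ for the moment. Since $\mathcal P(\gamma)\ge(1-t)^2\gamma(t)/4$, Helly's theorem and Fatou's lemma give a minimizer $\gamma$. Write $\gamma(t)=s+\nu([0,t])$ and $f(t)=\Gamma(t)-t$.

Let $\phi$ be bounded, with $\gamma^\epsilon=\gamma+\epsilon\phi$ positive and nondecreasing for small $\epsilon\ge0$. The difference of the corresponding solutions of (2) satisfies a linear equation with drift $\gamma(u+u^\epsilon)/2$ and source $\epsilon\phi((u^\epsilon)^2-1)/2$. At time $T$ this difference is $O(\epsilon(1-T))$. Apply the Feynman–Kac formula on $[0,T]$, and let $\epsilon\to0$ and then $T\to1$. This gives

$$\frac{d}{d\epsilon}\mathcal P(\gamma^\epsilon)\Big|_{0+}=\frac12\int_0^1\phi f. \tag{11}$$

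Adding mass to $\nu$ shows that $\int_t^1f\ge0$ for all $t$. Scaling down $\nu$ on $[0,T]$, for each $T<1$, shows that equality holds on $\operatorname{supp}\nu$. Since also $f(0)=0$, we have $f=0$ and $f'\le0$ on $\operatorname{supp}\nu$.

The support is nonempty. Otherwise $\gamma\equiv s$, and for $t\ge1/2$ the density of $X_t$ is at least some $c_0>0$ on $[-1,1]$. By Cauchy–Schwarz, $\Gamma'(t)\ge2c_0u(t,x)^2/x$ for $0<x\le1$. Since $u(t,x)\to1$ as $t\to1$, we get $\Gamma'(t)\to\infty$. As $\Gamma\le1$, this forces $f<0$ near 1, a contradiction.

Suppose that $(t',t'')$ is a gap in the support, with $t'\in\operatorname{supp}\nu$. If $t''<1$, then $f'\le0$ at both ends, so Lemma 4 gives $f'<0$ in the gap. This contradicts $f(t')=f(t'')$. If $t''=1$, Lemma 4 shows that $f$ strictly decreases and then strictly increases. Since $f(t')=0$ and $f(1-)\le0$, we get $f<0$ in the gap, contradicting $\int_{t'}^1f=0$.

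Thus $\operatorname{supp}\nu=[q,1)$ for some $q$, and $f=0$ there. If $q=0$ then $\Gamma'\equiv1$ and $\chi=1$. But $C_x(0,0)=0$, so (6) gives $\Gamma''(0+)=-2\gamma(0)<0$. Hence $q>0$.

On $[0,q]$ we have $f(0)=f(q)=f'(q)=0$. Lemma 4 now shows that $f'(0)>0$, and that $f'$ changes sign just once in $(0,q)$. So $f>0$ on $(0,q)$, and $\chi^2=\Gamma'(0)>1$.

For $t\le q$, (6) and Itô's formula give

$$\bar C(t)=\chi-s\Gamma(t),\qquad \mathbb EX_tU_t=\chi t,\qquad \mathbb EX_t^2=t+s\chi t^2. \tag{12}$$

Cauchy–Schwarz at $t=q$ gives $\chi^2\le1+s\chi q$, that is, $\rho\le q$.

Next, for $T<1$,

$$\mathbb E\Psi(T,X_T)=\Psi(0,0)+\tfrac12\int_0^T\gamma(\Gamma+1),\qquad \mathbb EX_TU_T=\int_0^T(\bar C+\gamma\Gamma).$$

By convexity and (5), $0\le\Psi-xu\le\sqrt{1-T}$ at time $T$. Letting $T\to1$, we obtain

$$\mathcal P(\gamma)=\int_0^1\bar C+\frac s2\int_0^qf .$$

It remains to choose $s$. By (7), $\Lambda$ is convex. We have $\Lambda(s')\le s'\mathcal P(\gamma+s'-s)$, with equality at $s'=s$, and the right side is differentiable there by (11). Hence $\Lambda$ is differentiable, and

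$$\Lambda'(s)=\mathcal P(\gamma)+\frac s2\int_0^qf .$$

Jensen's inequality and Gaussian concentration give $sP_*\le\Lambda(s)\le sP_*+s^2/4$, while a single $\sigma$ gives $\Lambda(s)\ge s^2/4$. So the continuous function $\Lambda'$ takes every value $a>P_*$. Choosing $s$ with $\Lambda'(s)=a$, and using (12), we obtain (3). □

Note that $I(\cdot)$ is finite and convex, hence continuous, on $(P_*,\infty)$. By (7) and Markov's inequality, a GOE matrix satisfies, for every fixed real $x$,

$$\mathbb P(M(W)\ge a-x)\le e^{-(I-sx-o(1))n}. \tag{13}$$

To pass from Gaussian matrices to graphs, we use a multiplicative form of Lindeberg's method (compare Chatterjee [8]).

**Lemma 5.** *Fix $K,\eta,D>0$, and suppose $d\to\infty$. Let $F=\max_i\min_j\ell_{ij}$, where each index takes at most $e^{Kn}$ values and each $\ell_{ij}(W)$ is a constant plus $\langle x,Wy\rangle$, for some $x,y\in[-K,K]^n$. Let $W,W'$ be, in either order, a GOE matrix and $W_G$ with $G\in\mathcal G(n,p)$. Then*

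$$\mathbb P(F(W)\ge0)\le e^{o(n)}\big(\mathbb P(F(W')\ge-\eta)+e^{-Dn}\big).$$

*Proof.* With $\beta=8K/\eta$, put

$$\widetilde F=\frac1\beta\log\sum_i\Big(\sum_je^{-\beta n\ell_{ij}}\Big)^{-1},\qquad \Theta=\Big(1+\exp\big(-\tfrac{2D}{\eta}(\widetilde F+\eta n/4)\big)\Big)^{-1}.$$

Then $|\widetilde F-nF|\le\eta n/8$. So $\Theta\ge1/2$ when $F\ge0$, and $\Theta\le e^{-Dn}$ when $F<-\eta$.

The first three derivatives of $\log\Theta$ in any one matrix entry are bounded uniformly in $n$. As a function of that entry $x$, therefore,

$$\Theta(x)=\Theta(0)\big(1+k_1x+k_2x^2+O(|x|^3e^{O(|x|)})\big),$$

where $k_1,k_2$ are bounded and do not depend on $x$. In both ensembles an off-diagonal entry has mean 0 and variance $1/n$, and the error term has expectation $O(1/(n\sqrt d))$. Changing the law of one such entry thus multiplies $\mathbb E\Theta$ by $1+O(1/(n\sqrt d))$. For a diagonal entry the factor is $1+O(1/n)$. The product of all these factors is $e^{o(n)}$. □

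## 4 Proof of Theorem 2

In this section $\mathbb P$ is the GOE law. Fix $L$ such that, for large $n$,

$$\mathbb P(\|W\|>L)\le e^{-(I+s^2+1)n}.$$

Given the parameters of Algorithm A, let $v^*(W)$ be its output on $(W,w_1)$. For $0<\eta<\min\{1,(\theta-2)/4\}$, call $W$ *$(\varepsilon,\eta,K)$-good* if

- $\|W\|\le L+\eta$, $|\lambda_1-\theta|\le\eta$ and $\lambda_2\le2+\eta$;
- $w_1$ is within distance $\eta$ of $[-K,K]^n$, in the norm $|\cdot|$;
- $H_W(v^*(W))\ge a-\varepsilon$.

Every vector that Algorithm A multiplies by $W$ is a bounded, odd, Lipschitz, coordinatewise function of $w$ and the earlier products. The same is true of its output. So, on matrices of bounded norm, the output is Lipschitz in $W$ and $w$, uniformly in $n$. Moreover, goodness is invariant under *switching*, that is, conjugation by a diagonal $\pm1$ matrix.

Call an event $\mathcal B$ *negligible* if there are $\alpha,c>0$ such that, for large $n$,

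$$\mathbb P(M(W)\ge a-\alpha\text{ and }\mathcal B)\le e^{-(I+c)n}.$$

A finite union of negligible events is negligible. We prove the following statement, which is also what section 5 requires.

**Proposition 6.** *We have $\mathbb P(M(W)\ge a)=e^{-(I+o(1))n}$. For every $\varepsilon>0$ there are $J,R,T$ and $\alpha_0>0$ such that, for every small $\eta>0$ and some $K=K(\varepsilon,\eta)$, the following events are negligible:*

1. *$W$ is not $(\varepsilon,\eta,K)$-good;*
2. *$|\langle v^*(W),\mathbf 1\rangle|>\varepsilon$;*
3. *some $\sigma\in\{\pm1\}^n$ has $H_W(\sigma)\ge a-\alpha_0$ and $\langle\sigma,w_1\rangle^2<\rho-\varepsilon$.*

The first assertion is known from [10], but also follows from our construction. Together with (13), the proposition immediately gives Theorem 2. We deduce it from three claims, which are proved afterwards.

The first claim provides auxiliary laws whose cost is asymptotically that of the conditioning.

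**Claim 1.** *For each fixed $k\ge1$ there are laws $\mathbb Q_k$ on symmetric matrices and a number $0<h_k\le1/(k+1)$ such that, for all events $\mathcal A$,*

$$\mathbb Q_k(\mathcal A)\le e^{(I+s^2h_k)n}\,\mathbb P(\mathcal A)+o(1).$$

The second says that the algorithm works under these laws. It is important that its parameters are fixed before $k$.

**Claim 2.** *For every $\varepsilon>0$ there are $J,R,T$ with the following property. For every small $\eta>0$ there is $K$ such that, for every sufficiently large fixed $k$, the matrix $W$ is $(\varepsilon,\eta,K)$-good with $\mathbb Q_k$-probability $1-o(1)$.*

The third is a concentration inequality for the conditioned law.

**Claim 3.** *Let $\mathcal A,\mathcal B$ be switching-invariant subsets of $\mathcal E=\{M(W)\ge x\}$, at Frobenius distance at least $r$. Then*

$$\mathbb P(\mathcal A)\,\mathbb P(\mathcal B)\le\mathbb P(\mathcal E)^2e^{-r^2n/8}.$$

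*Proof of Proposition 6.* Independent rounding gives

$$M(W)\ge H_W(v)-n^{-1}\sum_i|W_{ii}|\qquad\text{for }v\in[-1,1]^n.$$

The last term exceeds any fixed positive constant with $\mathbb P$-probability $e^{-\Omega(n^2)}$. By Claim 1 it therefore tends to zero under $\mathbb Q_k$. Claim 2 now shows that, for every $\alpha>0$ and all large $k$, we have $\mathbb Q_k(M\ge a-\alpha)\to1$.

Take $J,R,T,K$ from Claim 2 for $\varepsilon/2$ and $\eta/2$. Let $\mathcal A$ be the set of $(\varepsilon/2,\eta/2,K)$-good matrices with $M\ge a-\alpha$. Applying Claim 1 and letting $k\to\infty$, we obtain

$$\mathbb P(\mathcal A)\ge e^{-(I+o(1))n}\qquad\text{for every fixed }\alpha>0. \tag{14}$$

Using (14) with $a'>a$ in place of $a$, together with continuity of $I(\cdot)$ and (13), we get the first assertion.

The spectral gap and the Lipschitz property give $r>0$, independent of $n$ and $\alpha$, such that every matrix within Frobenius distance $r$ of $\mathcal A$ is $(\varepsilon,\eta,K)$-good. Let $\mathcal B$ consist of the matrices with $M\ge a-\alpha$ that are not $(\varepsilon,\eta,K)$-good. By Claim 3, (13) and (14),

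$$\mathbb P(\mathcal B)\le\exp\big(-(I+r^2/8-2s\alpha-o(1))n\big).$$

Taking $\alpha$ small proves part 1.

A random switching preserves $\mathbb P$ and $M$, and multiplies the coordinates of $v^*(W)$ by independent signs, up to a common sign. By Hoeffding's inequality, the event in part 2 has probability at most $2e^{-\varepsilon^2n/2}$ conditional on $M$. Now apply (13).

For part 3, fix a small $t>0$. By part 1, we may assume that $|\lambda_1-\theta|\le t$ and $\lambda_2\le2+t$. We may also assume that the spectral distribution is within any prescribed distance of the semicircle law, as this fails with probability $e^{-\Omega(n^2)}$ [3].

Decrease $\lambda_1$ by $t$, keeping the eigenvectors and the other eigenvalues fixed. This map is injective, and multiplies the joint eigenvalue density by

$$\exp\bigg(n\int_{\lambda_1-t}^{\lambda_1}\Big(\frac z2-\frac1n\sum_{j\ge2}\frac1{z-\lambda_j}\Big)dz\bigg).$$

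The Stieltjes transform of the semicircle law at $\theta$ is $1/\chi$, and $\theta/2-1/\chi=s\rho/2$. For small $t$, the factor is therefore at least $\exp(nts(\rho/2-\varepsilon/8))$.

If $W$ lies in the event of part 3, its image has $M\ge a-\alpha_0-t(\rho-\varepsilon)/2$. By (13), the matrices under consideration have total probability at most

$$\exp\big(-(I-s\alpha_0+3st\varepsilon/8-o(1))n\big).$$

It suffices to take $\alpha_0=t\varepsilon/8$. □

We turn to the claims.

*Proof of Claim 1.* We reveal a GOE matrix one direction at a time, as in Bolthausen [5]. Write $x\otimes y$ for the map $v\mapsto\langle y,v\rangle x$. Take independent standard Gaussian vectors $\mathbf g_j$, variables $\alpha_j\sim N(0,2/n)$, and a GOE matrix $W'$. Let $e_0,e_1,\dots$ be orthonormal for $\langle\cdot,\cdot\rangle$, with $e_j$ determined by $\mathbf g_0,\dots,\mathbf g_{j-1}$. Let $\Pi_j$ project orthogonally to $e_0,\dots,e_j$. By rotation invariance and induction on $l$,

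$$W=\sum_{j=0}^l\big(e_j\otimes\Pi_j\mathbf g_j+\Pi_j\mathbf g_j\otimes e_j+\alpha_j\,e_j\otimes e_j\big)+\Pi_lW'\Pi_l \tag{15}$$

is a GOE matrix. We shall alter the laws of $\mathbf g_j$ and $\alpha_j$ for $j\le k$.

Extend $\Gamma$ by $\Gamma(t)=t$ for $t\ge1$, and define

$$\tau_0=0,\qquad \tau_{j+1}=\Gamma(\tau_j)+h .$$

Then $\tau_{k+1}$ is continuous in $h$, vanishes at $h=0$, and is at least $(k+1)h$. So we can choose $h=h_k\le q/(k+1)$ with $\tau_{k+1}=q$. For $0\le j\le k$, put $\Delta_j=\tau_{j+1}-\tau_j$ and

$$E_0=1,\qquad E_j=\frac{U_{\tau_j}-U_{\tau_{j-1}}}{\sqrt{\Delta_j}}\ \ (j\ge1),\qquad Z_j=\frac{X_{\tau_{j+1}}-X_{\tau_j}}{\sqrt{\Delta_j}},\qquad Y_j=Z_j-s\sqrt{\Delta_j}\,U_{\tau_j}.$$

Since $U$ is a martingale and $\Gamma(\tau_j)-\Gamma(\tau_{j-1})=\Delta_j$, the $E_j$ are orthonormal in $L^2$. Also $Y_j$ has mean zero given the path up to $\tau_j$, and $E_j$ is a Lipschitz function of $Y_0,\dots,Y_{j-1}$.

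Apply these functions coordinatewise to the $\mathbf g_j$, and obtain $e_0,\dots,e_k$ by Gram–Schmidt, with any fixed convention in degenerate cases. Let $\mathbb Q_k$ be the law of (15), with $l=k$, after two changes:

- the $n$ rows of $(\mathbf g_0,\dots,\mathbf g_k)$ are independent copies of $(Y_0,\dots,Y_k)$;
- for $1\le j\le k$, the mean of $\alpha_j$ is $s\Delta_j$.

The variables $\sqrt{\Delta_j}\,Y_j$ are increments of a Brownian motion with drift $s(U_t-U_{\tau_j})$ on $[\tau_j,\tau_{j+1}]$. By Girsanov's theorem and (3), the relative entropy of one row is at most

$$\frac{s^2}2\sum_j\int_{\tau_j}^{\tau_{j+1}}\big(\Gamma(t)-\Gamma(\tau_j)\big)\,dt=I+\frac{s^2hq}2-\frac{s^2}4\sum_j\Delta_j^2 .$$

The shifts of the $\alpha_j$ add at most $ns^2\sum_j\Delta_j^2/4$ to the total relative entropy. By the law of large numbers, the log-likelihood ratio of the altered variables is thus at most $(I+s^2h)n$ with probability $1-o(1)$ under the altered law. □

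Before proving Claim 2, we work out how $W$ acts under $\mathbb Q_k$. By Claim 1, $\|W\|\le L$ with probability $1-o(1)$. All limits in $n$ below are in probability, with $k$ fixed.

We may continue (15) beyond $l=k$, with $Y_j=Z_j$ fresh standard normals for $j>k$. We identify a Lipschitz function $f$ of $Y_0,\dots,Y_l$ with the vector obtained by applying it to the rows of $(\mathbf g_0,\dots,\mathbf g_l)$. Inner products of such vectors converge to $(f,f'):=\mathbb Eff'$. In particular, $e_j=E_j+o(1)$ and $\Pi_j\mathbf g_j=Y_j+o(1)$ in the norm $|\cdot|$.

If $f$ is outside the span of $E_0,\dots,E_l$, we use it to define the next direction by Gram–Schmidt. Once $f$ is in the span, put

$$Z(f)=\sum_j(E_j,f)Z_j .$$

Substitute the definition of $Y_j$ in (15), using $U_{\tau_j}=\sum_{1\le i\le j}\sqrt{\Delta_i}E_i$. The means of the $\alpha_j$ cancel the diagonal terms that are counted twice, and we find

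$$Wf=Z(f)+\sum_j(Z_j,f)E_j-s(U_{\tau_k},f)U_{\tau_k}+o(1). \tag{16}$$

The right side is again a Lipschitz function of the $Y_j$, so the calculation can be repeated any fixed number of times.

Let $S=\sqrt h+U_{\tau_k}=\sum_{j\le k}\sqrt{\Delta_j}E_j$. Then

$$(S,S)=q,\qquad Z(S)=X_q,\qquad \mathbb E(U_q-U_{\tau_k})^2=h .$$

Since $\gamma=s$ on $[0,q)$, the law of $X$ on $[0,q]$ has density proportional to $e^{s\Psi(q,X_q)}$ with respect to Wiener measure. So the $Z_j$ have the standard Gaussian law, reweighted by $e^{s\Psi(q,Z(S))}$. This gives two rules.

**(a)** The variables $Z(f)-(S,f)X_q/q$ are centred, jointly Gaussian and independent of $X_q$. Their covariance is $(f,f')-(S,f)(S,f')/q$.

**(b)** If $f=F(Z(f_1),\dots,Z(f_r))$, where $F$ has bounded continuous first derivatives, then

$$Wf=Z(f)+\sum_i\mathbb E[\partial_iF]\,f_i,$$

up to an error of norm at most $2s\sqrt{h\,(f,f)}+o(1)$.

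For (b), Gaussian integration by parts gives

$$(Z_j,f)=\sum_i\mathbb E[\partial_iF]\,(E_j,f_i)+s(U_q,f)(E_j,S).$$

Inserting this in (16) leaves the error $s(U_q,f)S-s(U_{\tau_k},f)U_{\tau_k}$, which has the stated size.

Now consider any fixed finite sequence $f_1=S$, $f_{i+1}=F_i(Z(f_1),\dots,Z(f_i))$, with the $F_i$ as in (b). By (a), the joint law of $Z(f_1),\dots,Z(f_i)$ depends continuously, in quadratic Wasserstein distance, on the Gram matrix of $f_1,\dots,f_i$. By induction, as $k\to\infty$ these laws converge to the ones obtained by putting $S=U_q$ in (a). The errors in (b) also tend to zero, and each subsequent operation magnifies them by a bounded factor. We may therefore calculate with $h=0$ and $S=U_q$, provided that $k$ is chosen last.

*Proof of Claim 2.* Write $X=X_q$ and $U=U_q$. We treat in turn the second eigenvalue, the top eigenvector, and the two phases of the algorithm.

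*The second eigenvalue.* Here we keep $k$ fixed and use (15) with $l=k$. Let $\mu>1$ and $z=\mu+1/\mu$. Take $f$ in the span of $e_0,\dots,e_k$ with $f\perp S$, and take $y$ orthogonal to that span. Put $x=\Pi_kWf$.

The vector $x$ lies in a space of bounded dimension that is independent of $W'$. So rotation invariance, the semicircle law and $\|W'\|\to2$ give, uniformly,

$$2\langle x,y\rangle+\langle y,(W'-z)y\rangle\le\langle x,(z-W')^{-1}x\rangle=(1/\mu+o(1))|x|^2 .$$

Let $\tilde f$ be the projection of $Z(f)$ on the span. By (16) and (a), up to errors $o(|f|^2)$,

$$\langle f,Wf\rangle\le2\langle f,\tilde f\rangle,\qquad |x|^2=|f|^2-|\tilde f|^2 .$$

Hence

$$\langle f+y,(W-z)(f+y)\rangle\le-\mu^{-1}|\mu f-\tilde f|^2+o(|f|^2).$$

The vectors $f+y$ form a subspace of codimension one. Letting $\mu\downarrow1$, we conclude that $\lambda_2\le2+o(1)$.

*The top eigenvector.* Let $f_1=X$ and $f_{l+1}=Z(f_l)/\chi$. By (a), (12) and induction, $f_l$ is $X$ plus an independent centred Gaussian, $(U,f_l)=q\chi$, and

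$$\mathbb Ef_{l+1}^2=s\chi q^2+\chi^{-2}\,\mathbb Ef_l^2 .$$

Thus $\mathbb Ef_l^2\to q^2\chi^2/\rho$, and the variance of the Gaussian part tends to $q(q-\rho)/\rho$.

The difference $f_l-f_{l-1}$ is orthogonal to $U$, so $Z$ preserves its norm. Hence $f_{l+1}-f_l$ has norm $O(\chi^{-l})$. By (b),

$$Wf_l=\chi f_{l+1}+\chi^{-1}f_{l-1}=\theta f_l+O(\chi^{-l}).$$

Since $\lambda_2\le2+o(1)$ and $\theta>2$, it follows that, for large $l$, the eigenvalue $\lambda_1$ is arbitrarily close to $\theta$ and $\pm w_1$ is arbitrarily close to $\sqrt\rho\,f_l/(q\chi)$. Truncating $f_l$ at a large constant gives $K$. This proves the first two conditions for goodness.

*Step 1 of Algorithm A.* Conditional on $X$, the diffusion on $[0,q]$ is a Brownian bridge. So, for $t\le q$,

$$X_t=(t/q)X+N(0,t-t^2/q), \tag{17}$$

with independent summands. Up to errors that vanish as $l\to\infty$, we may start the algorithm from $v^{-1}=\rho f_{l-1}/(q\chi)$ and $x^0=Z(v^{-1})=\rho f_l/q$. By (17), the law of $(x^0,X)$ then tends to that of $(X_\rho,X)$.

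Suppose that $x^j=Z(v^{j-1})$ and that $(x^j,X)$ has the law of $(X_{t_j},X)$. By (b), $x^{j+1}=Z(v^j)$. The martingale property gives

$$(v^j,U)=(v^j,v^j)=\Gamma(t_j)=t_{j+1}.$$

By (a) and (17), the same statements therefore hold for $j+1$. As $t_j\to q$, taking $J$ large and then $l$ large makes $(x^J,v^{J-1})$ arbitrarily close to $(X,U)$.

*Steps 2 and 3 of Algorithm A.* First run Step 2 from $y^0=X$ and $z^{-1}=U$. By induction, using (a) and (b), the variables $z^0,z^1,\dots$ are orthonormal and orthogonal to $U$, and the $g^i=Z(z^i)$ are independent standard normals, independent of $X$. Indeed, $\psi(g^i)$ has mean zero given the earlier variables. This makes $z^{i+1}$ orthogonal to every function of them, and leaves $\beta_{i+1}z^i$ as the only correction term in (b).

Let $V=U+\sqrt\delta\sum_{i=1}^Rz^i$. By (b) and (12), $WU=X+(\chi-sq)U$. So $(U,WU)=2q\chi-sq^2$, and $(z^i,WU)=0$ for $i\ge1$. For $1\le i\le i'$ we have $(z^{i'},Wz^i)=(z^{i'},g^i)$, which equals $\beta_{i+1}$ if $i'=i+1$ and is zero otherwise. Therefore

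$$H_W(V)=q\chi-\frac{sq^2}2+\delta\sum_{i=2}^R\beta_i. \tag{18}$$

The $y^i$ form the Euler scheme for the diffusion on $[q,T]$, where $\mathbb EC(t,X_t)^2=\Gamma'(t)=1$. Realize the $\sqrt\delta\,g^i$ as increments of $B$, and let $R\to\infty$. Then $c_i\to1$ uniformly, the last term of (18) tends to $\int_q^T\bar C$, and

$$V\to U+\int_q^TC\,dB=U_T\qquad\text{in }L^2 .$$

Since $|U_T|\le1$ and $\|W\|\le L$, the truncation in Step 3 has a vanishing effect on $H_W$. By (3), we can fix $T$ and then $R$ so that the truncated vector has $H_W\ge a-\varepsilon/2$.

With $T$ and $R$ fixed, Steps 2 and 3 are Lipschitz in their starting vectors. Choose $J$ so that starting from $(x^J,v^{J-1})$ loses at most a further $\varepsilon/4$. Finally, given $\eta$, choose $l$, then $K$, and then $k$. □

*Proof of Claim 3.* Almost surely, the maximizer of $H_W$ is unique up to sign. By switching symmetry, the probabilities of $\mathcal A$ and $\mathcal B$ conditional on $\mathcal E$ equal their probabilities conditional on

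$$\{W:\ H_W(\mathbf 1)\ge x,\ \ H_W(\mathbf 1)\ge H_W(\sigma)\text{ for all }\sigma\in\{\pm1\}^n\}.$$

This set is convex. The conditional density $\pi$ therefore satisfies

$$\pi\big(\tfrac12(W_1+W_2)\big)^2\ge e^{n\|W_1-W_2\|_F^2/8}\,\pi(W_1)\,\pi(W_2).$$

The Prékopa–Leindler inequality, used as in Maurey [16], gives $\pi(\mathcal A)\pi(\mathcal B)\le e^{-r^2n/8}$. □

## 5 Proof of Theorem 3

We need two further claims. The first estimates the probability of the conditioning.

**Claim 4.** *A uniform graph with $n$ vertices and $m$ edges has maximum cut of size exactly $b$ with probability $e^{-(I+o(1))n}$.*

*Proof.* Write $P_{=}$ and $P_{\ge}$ for the probabilities that the maximum cut has size exactly $b$ and at least $b$. By (4), a cut $\sigma$ of size at least $b$ has $H_{W_G}(\sigma)\ge a-o(1)$. A graph in $\mathcal G(n,p)$ has exactly $m$ edges with probability at least $n^{-2}$. Hence Lemma 5 and (13) give $P_{\ge}\le e^{-(I-o(1))n}$.

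For the lower bound, fix $\eta>0$ and put $a'=a+3\eta$. A GOE matrix has $M\ge a'$ with probability $e^{-(I(a')+o(1))n}$. Apply a random switching. The maximizer then satisfies $|\sum\sigma_i|\le2\sqrt n$ with probability at least $3/4$. Also $\langle\mathbf 1,W\mathbf 1\rangle$ has second moment at most

$$\big((\operatorname{tr}W)^2+2\|W\|_F^2\big)/n^2,$$

which is below $\eta^2/4$ outside an event of probability $e^{-\Omega(n^2)}$.

By Lemma 5, with probability at least $e^{-(I(a')+o(1))n}$, a graph $G\in\mathcal G(n,p)$ therefore has a cut $\sigma$ with

$$\Big|\sum_i\sigma_i\Big|\le2\sqrt n,\qquad H_{W_G}(\sigma)\ge a'-\eta,\qquad |\langle\mathbf 1,W_G\mathbf 1\rangle|\le2\eta .$$

The last condition says that $|e(G)-m|\le2\eta\kappa$. Add or delete random edges until there are $m$; this turns $\mathcal G(n,p)$ into the uniform distribution. Each change alters $\operatorname{cut}(\sigma)-e(G)/2$ by $1/2$. By (4), the final cut has size at least $m/2+(a'-2\eta-o(1))\kappa\ge b$. Letting $\eta\to0$, we obtain $P_{\ge}=e^{-(I+o(1))n}$.

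Finally, take two independent uniform graphs with $m$ edges. Transform the first into the second by exchanging the edges in which they differ, one pair at a time in random order, and pad the sequence to $m+1$ graphs. By symmetry, each graph in the sequence is uniform. An exchange alters the maximum cut by at most one, so

$$(m+1)P_{=}\ge P_{\ge}(1-P_{\ge}).$$

This proves the claim. □

From now on we also use the word negligible for $W=W_G$ with $G\in\mathcal G(n,p)$, including the randomness of the algorithm.

**Claim 5.** *For every $\varepsilon>0$, the parameters of Algorithm B can be chosen so that, outside a negligible event, $\|W_G\|_\square\le L+1$ and*

$$H_{W_G}(v^*)\ge a-2\varepsilon,\qquad |\langle v^*,\mathbf 1\rangle|\le2\varepsilon,\qquad \langle\sigma,w\rangle^2\ge\rho-2\varepsilon \tag{19}$$

*for every $\sigma\in\{\pm1\}^n$ with $H_{W_G}(\sigma)\ge a-\alpha$. Here $\alpha>0$ depends only on $a$ and $\varepsilon$.*

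*Proof.* The bound on $\|W_G\|_\square$ follows from Lemma 5 and the choice of $L$, and we assume it throughout. Take $J,R,T,\alpha_0$ from Proposition 6. Choose $\xi$ small, then $\eta$ much smaller, and then the corresponding $K$. For any $W$, write $\widetilde W=W-(\theta-\xi)\mathrm{Id}$.

We first check that Steps 1 and 2 find a suitable vector. If $W$ is good, then truncating $w_1$ and dividing by $K$ gives $v\in[-1,1]^n$ with $\langle v,\widetilde Wv\rangle\ge\xi/2K^2$. Put $c_0=\xi/16K^2$. Rounding $v$ to a grid of small constant mesh leaves the value at least $4c_0$.

The assertion that some $\sigma$ has $H_W(\sigma)\ge a-\alpha$, while every grid point has value at most $3c_0$, has the form in Lemma 5. So, by Proposition 6, the semidefinite program for $W_G$ has value at least $3c_0$ outside a negligible event.

Truncation at $K'$ changes each coordinate of $N(0,\Sigma)$ by an amount whose $L^2$ norm tends to zero uniformly as $K'\to\infty$. Since $\|\widetilde W\|_\square$ is bounded, Grothendieck's inequality shows that, for large $K'$, each trial in Step 2 has $\mathbb E\langle v,\widetilde Wv\rangle\ge2c_0$. The value of a trial is at most $K'^2\|\widetilde W\|_\square$, so it reaches $c_0$ with probability bounded away from zero. Thus Step 2 finds $v$ with

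$$\langle v,\widetilde Wv\rangle\ge c_0, \tag{20}$$

except with conditional probability $e^{-\Omega(n)}$. By (13) and Lemma 5, this exception is negligible.

It remains to show that every such $v$ is a good starting point. A *record* lists $\sigma\in\{\pm1\}^n$, a nonzero $v\in[-K',K']^n$, the vectors multiplied in Algorithm A, and an output $v^*$. Alongside each listed vector $x$, it gives a vector $\hat x$. We require the recursions of Algorithm A to hold with $w=v/|v|$ and with $\hat x$ in place of $Wx$. All listed vectors $x$ have uniformly bounded coordinates.

A record is *bad* if, with the same substitution, it satisfies (20) and $H_W(\sigma)\ge a-\alpha$ but violates (19). The set of bad records does not depend on any matrix. Say that $W$ *fits* a record with error $\eta'$ if $\|Wx-\hat x\|_1\le\eta'n$ for every listed $x$.

Let $\eta'>0$ be small. If the claimed conclusion fails and (20) holds, then $W_G$ fits a bad record exactly, and this record has $\|\hat x\|_1=O(n)$ throughout. Such records meet only $e^{O(n)}$ cubes of side $\eta'/(L+2)$. Choose one bad record from each of these cubes. Since $\|W_G\|_\square\le L+1$, the matrix $W_G$ fits a chosen record with error $\eta'$.

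Now $\|y\|_1=n\max_{z\in\{\pm1\}^n}\langle z,y\rangle$, so Lemma 5 applies. It is therefore enough to prove that a GOE matrix fits a bad record with error $2\eta'$ with probability at most $e^{-(I+c)n}$, for some $c>0$.

Suppose that $W$ does so. Then $H_W(\sigma)\ge a-\alpha-\eta'$. Taking $\alpha$ and $\eta'$ small, we may assume that none of the three events in Proposition 6 occurs. We also have $\langle v,\widetilde Wv\rangle>0$, and hence $\langle w,Ww\rangle>\theta-\xi$. The spectral gap gives $|w-w_1|=O(\sqrt\xi)$, for a suitable sign of $w_1$.

Each subsequent listed vector is a bounded Lipschitz function of $w$ and the preceding products. An error of $O(\eta'n)$ in $\ell_1$ in its arguments therefore changes it by $O(\sqrt{\eta'})$ in $|\cdot|$. Since $\|W\|\le L+1$, induction gives

$$|v^*-v^*(W)|=O(\sqrt\xi+\sqrt{\eta'}),$$

where the constant depends only on $a,J,R,T$. For small $\xi$ and $\eta'$, the record then satisfies all three inequalities in (19). This contradicts its being bad. □

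*Proof of Theorem 3.* We obtain $\mathcal G(n,m,b)$ by conditioning $\mathcal G(n,p)$ on an event which, by Claim 4, has probability $e^{-(I+o(1))n}$. On this event, every maximum cut satisfies $H_{W_G}(\sigma)\ge a-o(1)$. Negligible events thus have exponentially small probability in $\mathcal G(n,m,b)$, and the conclusions of Claim 5 hold for every maximum cut. In particular, $\langle\sigma,w\rangle^2\ge\rho-2\varepsilon$.

In Step 3, the vector $v'$ lies in $[-1,1]^n$, has coordinate sum zero, and differs from $v^*$ by at most $4\varepsilon$ in each coordinate. Hence $H_{W_G}(v')\ge a-(4L+6)\varepsilon$. By (4), the cut found in Step 4 has size at least

$$\operatorname{cut}(v')\ge m/2+\kappa H_{W_G}(v')\ge b-(4L+7)\varepsilon\kappa .$$

As $L$ depends only on $a$, replacing $\varepsilon$ by $\varepsilon/(4L+7)$ completes the proof. □

## References

[1] A. S. Bandeira, J. Banks, D. Kunisky, C. Moore and A. S. Wein, Spectral planting and the hardness of refuting cuts, colorability, and communities in random graphs, *in* Proc. COLT 2021.

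[2] A. S. Bandeira, D. Kunisky and A. S. Wein, Computational hardness of certifying bounds on constrained PCA problems, *in* Proc. ITCS 2020.

[3] G. Ben Arous and A. Guionnet, Large deviations for Wigner's law and Voiculescu's non-commutative entropy, *Probab. Theory Related Fields* **108** (1997).

[4] B. Bollobás and A. D. Scott, Max Cut for random graphs with a planted partition, *Combin. Probab. Comput.* **13** (2004).

[5] E. Bolthausen, An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model, *Comm. Math. Phys.* **325** (2014).

[6] R. B. Boppana, Eigenvalues and graph bisection: an average-case analysis, *in* Proc. FOCS 1987.

[7] M. Charikar and A. Wirth, Maximizing quadratic programs: extending Grothendieck's inequality, *in* Proc. FOCS 2004.

[8] S. Chatterjee, A generalization of the Lindeberg principle, *Ann. Probab.* **34** (2006).

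[9] H.-B. Chen, FRSB in the SK spin glass: convergence to full-interval support at zero temperature, arXiv:2607.18032.

[10] H.-B. Chen, A. Guionnet, J. Ko, B. Lacroix-A-Chez-Toine and J.-C. Mourrat, One-sided large deviations for the ground-state energy of spin glasses, arXiv:2603.06368.

[11] A. Dembo, A. Montanari and S. Sen, Extremal cuts of sparse random graphs, *Ann. Probab.* **45** (2017).

[12] M. Dyer and A. M. Frieze, The solution of some random NP-hard problems in polynomial expected time, *J. Algorithms* **10** (1989).

[13] A. El Alaoui, A. Montanari and M. Sellke, Optimization of mean-field spin glasses, *Ann. Probab.* **49** (2021).

[14] P. Lopatto, Full replica symmetry breaking in the Sherrington–Kirkpatrick model, arXiv:2607.11756, version of October 2026.

[15] L. Massoulié, Community detection thresholds and the weak Ramanujan property, *in* Proc. STOC 2014.

[16] B. Maurey, Some deviation inequalities, *Geom. Funct. Anal.* **1** (1991).

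[17] M. Mondelli and R. Venkataramanan, Approximate message passing with spectral initialization for generalized linear models, *in* Proc. AISTATS 2021.

[18] A. Montanari, Optimization of the Sherrington–Kirkpatrick Hamiltonian, *in* Proc. FOCS 2019.

[19] A. Montanari and S. Sen, Semidefinite programs on sparse random graphs and their application to community detection, *in* Proc. STOC 2016.

[20] A. Montanari and R. Venkataramanan, Estimation of low-rank matrices via approximate message passing, *Ann. Statist.* **49** (2021).

[21] E. Mossel, J. Neeman and A. Sly, A proof of the block model threshold conjecture, *Combinatorica* **38** (2018).

[22] Y. R. Pei, TAP states at upper deviations of the free energy: existence, localization and marginal stability in Ising spin glasses, arXiv:2610.06490.

[23] M. Sellke, Optimizing mean field spin glasses with external field, *Electron. J. Probab.* **29** (2024).

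[24] M. Talagrand, Large deviations, Guerra's and A.S.S. schemes, and the Parisi hypothesis, *J. Stat. Phys.* **126** (2007).
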